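# THE EMPIRICAL DISTRIBUTION FUNCTION FOR SEQUENTIAL SAMPLING WITH INCOMPLETE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Let trials be made at points of $[0,1]$, a trial at $t$ being a success with probability $1-F(t)$. Let $\bar F$ be the maximum likelihood estimate of the distribution function $F$ which Ayer, Brunk, Ewing, Reid and Silverman [2] obtained by pooling adjacent ratios. If the points are fixed in advance, $\bar F$ is consistent at any continuity point near which trials accumulate on both sides. Suppose instead that each point may be chosen, with unlimited precision, after the earlier outcomes are known. Then $\bar F$ can be made to converge to anything. Given a distribution function $G$, there is a rule for choosing the points, placing infinitely many in every subinterval, under which $\bar F\to G$ with probability 1 at the continuity points of $G$ in $(0,1)$. The same rule serves for every $F$ with $0<F<1$ on $(0,1)$.

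For experiments made in $r$ stages we find the exact worst probability of a given error in a given direction. The consistency theorem of [2], with $N$ trials on each side of the point, holds uniformly over such experiments if and only if $N/r\to\infty$.

The last section determines the cost of a false limit. Let $F$ and $G$ be continuous, with $0<F<1$ on $[0,1]$, $G(0)=0$ and $G(1)=1$, and take $\bar F$ to be a step function. To bring $\bar F$ uniformly within $\epsilon$ of $G$ with high probability, $\exp\{(D+o(1))/\epsilon\}$ stages are necessary. That many single trials suffice, if the rule may depend on $F$. Here
$$D=\frac12\max_J\left|\int_J\log\frac{F(1-G)}{G(1-F)}\,dG\right|,$$
and $J$ runs over the component intervals of $\{F\ne G\}$.

**1. Introduction.** In bio-assay and in the testing of fuzes and explosives, a trial reveals only whether the threshold of a specimen lies above or below the level applied. Theorem 3.1 of [2] asserts that the empirical distribution function is accurate at a continuity point $t_0$ as soon as enough trials are made just to the left and just to the right of $t_0$. It does not matter how these trials are spaced, or what other trials are made.

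That theorem treats the levels as given. In practice they are often chosen as the experiment proceeds, by the up-and-down method [6], by stochastic approximation [14], or by one of their descendants (see [5] for a recent account). The pooled estimate is used with such designs ([12], [15]), and it remains the maximum likelihood estimate, since the rule for choosing levels does not enter the likelihood as a function of $F$. It is natural to ask what this estimate can converge to when the levels are chosen sequentially.

Let $p=1-F$. A *design* proceeds in stages. At each stage finitely many observation points in $[0,1]$, not necessarily distinct, are chosen in the light of the earlier stages. Given the past, the trials at these points are independent, with probability of success $p(t)$ at $t$. The design is *fully sequential* if each stage consists of one trial. Let $t_j$ be the point of the $j$-th trial, and let $y_j$ be 1 for a success and 0 for a failure. As in [2], $\bar p$ denotes any non-increasing function with values in $[0,1]$ which agrees with the pooled ratios at the observation points, and $\bar F=1-\bar p$. A subscript $n$ indicates the number of trials. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

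For fixed sequences of points, strong consistency was studied by Hanson, Pledger and Wright [8]. Sequential choice is known to bias the observed ratios [7], and it can make least squares inconsistent in linear regression [10]. Closest to our subject is the fact that repeated bisection defeats the uniform law of large numbers for half-lines. The device goes back to learning theory [11], and its consequences for sampling are developed in [1], [4] and [13]. We borrow it. Used alone, it makes $\bar F$ a unit mass. We have found no earlier description of the possible limits of $\bar F$, of their cost, or of the exact effect of the number of stages.

Section 2 shows that every limit is possible. Section 3 gives the form of the consistency theorem which is valid for $r$ stages. Section 4 shows that a false continuous limit can only be approached logarithmically, and finds the constant. The designs we construct use points which are extremely close together. We do not claim that any design in common use behaves as they do.

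**2. An empirical distribution function with a prescribed limit.** We need the following known facts ([2], Summary and Theorem 2.2; [3], Chapter 1). Adjacent ratios which fail to decrease may be merged in any order, the final result being the same. If $A[u,x]$ is the proportion of successes among the trials in $[u,x]$, then at an observation point $t$,
$$\bar p(t)=\min_{u\le t}\max_{x\ge t}A[u,x]=\max_{x\ge t}\min_{u\le t}A[u,x].\tag{2.1}$$
Call a maximal set of observation points with the same value of $\bar p$ a *pool*. Then, for every $x$,
$$\sum_{t_j\le x}\{\bar p(t_j)-y_j\}\ge0,\tag{2.2}$$
with equality if the trials in the sum make up whole pools.

Replacing $t$ by $1-t$ and interchanging success and failure carries the problem into itself. We refer to this as *symmetry*. Put
$$H_\theta(u,x)=\sum_{u<t_j\le x}(y_j-\theta).$$

LEMMA 2.1. *If a trial has been made in $(u,t]$, and $H_\theta(u,x)\le0$ for all $x\ge t$, then $\bar p(t)\le\theta$.*

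This follows on applying (2.1) at the last observation point in $(u,t]$, with the first such point as left end.

A *station* consists of an open interval, its *bracket*, which shrinks as the station is used. A trial at the station is made at the midpoint of the bracket. The bracket is then replaced by its right half after a success, and by its left half after a failure. Thus all successes obtained at the station lie to the left of its present bracket, and all failures lie to the right.

Suppose that stations $0,1,\dots,k$ start with disjoint brackets, numbered from left to right, and that station $j$ has yielded $a_j$ successes and $b_j$ failures. Read from left to right, the outcomes are
$$1^{a_0}\ \big|\ 0^{b_0}1^{a_1}\ \big|\ 0^{b_1}1^{a_2}\ \big|\ \cdots\ \big|\ 0^{b_{k-1}}1^{a_k}\ \big|\ 0^{b_k},\tag{2.3}$$
where the bars mark the present brackets. We call $0^{b_{j-1}}1^{a_j}$ the $j$-th *block*. Its ratio depends on how often two different stations have been used, and this is under the experimenter's control.

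LEMMA 2.2. *Let levels $g_1,\dots,g_k$ in $(0,1)$ be given, and put $d_j=(1-g_j)a_j-g_jb_{j-1}$. Make each trial at the station $j$ of largest index for which $d_j<0$, or at station $0$ if there is none. Then $|d_j|\le1$ at all times. The sum of $y-g_j$ over any initial part of block $j$ is at most 1. If $p$ is bounded away from 0 and 1 on the brackets, then with probability 1 every block grows without bound.*

PROOF. The number $d_j$ starts at 0. It increases only through a success at station $j$, which is used only when $d_j<0$. It decreases only through a failure at station $j-1$, which is used only when $d_j\ge0$. Hence $|d_j|\le1$. The partial sums of $y-g_j$ along block $j$ first fall and then rise to $d_j$, which gives the second statement.

Some station is used infinitely often. With probability 1, any such station yields infinitely many outcomes of each kind. Since the $d_j$ are bounded, its neighbors are used infinitely often as well, and hence so are all the stations. ∎

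THEOREM 2.1. *Let $G$ be any distribution function. There is a fully sequential design, depending only on $G$, with the following properties.*

(i) *If $0<F(t)<1$ for $0<t<1$, then with probability 1 every subinterval of $(0,1)$ receives infinitely many trials, and $\bar F_n(t)\to G(t)$ at all continuity points $t$ of $G$ in $(0,1)$.*

(ii) *If $G$ is continuous, $G(0)=0$, $G(1)=1$, and $\kappa\le F\le1-\kappa$ on $[0,1]$ for some $\kappa>0$, then with probability 1*
$$\limsup_{n\to\infty}\ (\log n)\,\|\bar F_n-G\|\le C,$$
*where $C$ depends only on $\kappa$.*

PROOF. Put $g=1-G$. The experiment is divided into periods $s=2,3,\dots$. Let $n_s$ be the number of trials made by the end of period $s$, with $n_1=0$.

At the start of period $s$, cut $(0,1)$ into open cells by the multiples of $1/s$ and by the quantiles of $G$ whose orders are multiples of $2^{-s}$. There are at most $2^s+s$ cells. Retain all existing stations, shrinking their brackets as necessary, and open one new station in each cell. Arrange that the closures of the brackets are disjoint and that each lies in a cell. There are now fewer than $2^{s+2}$ stations.

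For the level $g_j$ take the value of $g$ at a point between brackets $j-1$ and $j$, truncated to $[2^{-s},1-2^{-s}]$. Apply the rule of Lemma 2.2, counting only the trials of the present period. End the period as soon as every block contains at least
$$m_s=2^s(n_{s-1}+2^{s+4})$$
trials. Under the hypothesis of (i), every period ends with probability 1. Since the cells become arbitrarily short, every subinterval receives infinitely many trials.

Now let $n_s\le n\le n_{s+1}$. For each station $i$ of period $s$, choose a point $\xi_i$ in its present bracket. This point falls between blocks *both* for the trials of period $s$ and for those of period $s+1$. All levels to the right of $\xi_i$, in either period, are at most $g(\xi_i)+2^{-s}$.

Put $\theta=g(\xi_i)+2^{1-s}$, and let $x\ge\xi_{i+1}$. By Lemma 2.2, each block of either period contributes at most 1 to $H_\theta(\xi_i,x)$. Block $i+1$ of period $s$ is included in full, and contributes at most $1-2^{-s}m_s$. The failures at the last station contribute nothing positive, and the earlier periods contribute at most $n_{s-1}$. Therefore
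$$H_\theta(\xi_i,x)\le2^{s+2}+2^{s+3}+n_{s-1}-2^{-s}m_s\le0.$$
Lemma 2.1, together with symmetry, gives
$$\bar p_n(t)\le g(\xi_i)+2^{1-s}\quad(t\ge\xi_{i+1}),\qquad \bar p_n(t)\ge g(\xi_i)-2^{1-s}\quad(t\le\xi_{i-1}).\tag{2.4}$$

Every cell contains one of the $\xi_i$. Unless $t$ is within two cells of an end of $[0,1]$, we may therefore choose $\xi_i$ in each inequality so that the interval between $\xi_i$ and $t$ meets at most three cells. This proves (i). Under the hypotheses of (ii), $g$ varies by at most $2^{-s}$ on a cell, and near the ends the missing inequality is supplied by $0\le\bar p_n\le1$. Thus
$$\|\bar F_n-G\|\le5\cdot2^{-s}\qquad(n_s\le n\le n_{s+1}).\tag{2.5}$$

It remains to bound $n_s$. Below, $C$ denotes various constants depending only on $\kappa$. For a given station and period, $(1+\kappa/2)^{a_j}2^{-b_j}$ is a supermartingale, so it ever exceeds $e^s$ with probability at most $e^{-s}$. The same is true with $a_j$ and $b_j$ interchanged. Since $\sum2^se^{-s}<\infty$, with probability 1 we have
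$$a_j\le C(b_j+s),\qquad b_j\le C(a_j+s)$$
at every station in all sufficiently late periods.

Put $v_j=a_j+b_j+s$ and $\beta_j=g_j(1-g_j)$. Since $|d_j|\le1$, each of $v_{j-1}$ and $v_j$ is at most $C/\beta_j$ times the other. At the end of the period some block has exactly $m_s$ trials, so some $v_j$ is at most $Cm_s$. Hence
$$n_s-n_{s-1}\le m_s\,e^{C2^s}\prod_j\beta_j^{-1}.\tag{2.6}$$

Let $\psi(t)=-\log\{g(t)(1-g(t))\}$, with $g$ truncated as above, so that $\psi\le s+1$. Then $\log\beta_j^{-1}$ is at most the sum of the values of $\psi$ at the two adjacent stations. Consider the stations opened in a period $q\le s$. Apart from at most $q+2$ of them, there is one with $i2^{-q}\le G\le(i+1)2^{-q}$ for each $i=1,\dots,2^q-2$. Their total contribution is therefore at most
$$2\sum_{i=1}^{2^q}\log(2^q/i)+(q+2)(s+1)\le2^{q+1}+(q+2)(s+1).$$
Summing over $q$ gives $\prod\beta_j^{-1}\le e^{C2^s}$. By (2.6), $\log(1+n_s)\le\log(1+n_{s-1})+C2^s$ for all large $s$. Thus $\log n_{s+1}\le C2^s$ for all large $s$, and (ii) follows from (2.5). ∎

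The fault lies with the estimate and not with the data. By the strong law for martingale differences, the limit points of the proportion of successes in a fixed interval lie between the values of $p$ at its ends. The same trials therefore determine $F$ at its continuity points in $(0,1)$.

**3. Consistency for experiments in $r$ stages.** The following standard inequality takes the place of Kolmogorov's inequality in [2].

LEMMA 3.1. *Let $\zeta>0$. Consider a sequence of trials, each of which is selected, and assigned a number $\alpha_j\ge p(t_j)+\zeta$, before its outcome is examined. The supremum of the partial sums of $y_j-\alpha_j$ exceeds $x\ge0$ with probability at most $e^{-8\zeta x}$.*

Indeed, Hoeffding's inequality [9] gives $E\,e^{\lambda(y_j-p(t_j))}\le e^{\lambda^2/8}$ conditionally on the past. Hence $\exp\{8\zeta\sum(y_j-\alpha_j)\}$ is a non-negative supermartingale, and Ville's maximal inequality applies.

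Let $0<\alpha<\theta<1$. Let $B_k$ be the number of successes in the first $k$ of a sequence of independent trials with probability $\alpha$. Let $M_1,M_2,\dots$ be independent copies of
$$M=\sup_{k\ge0}(B_k-k\theta),$$
taken independent of $B_N$.

THEOREM 3.1. *Let $0\le t'<t_0<1$, and suppose that $p(t)\le\alpha$ for $t>t'$. Let $\nu$ be the number of trials made in $(t',t_0]$. For every design with $r$ stages and every integer $N\ge1$,*
$$\Pr\{\nu\ge N,\ \bar p(t_0)>\theta\}\le\Pr\{B_N+M_1+\cdots+M_r>N\theta\}\le2^re^{-2N(\theta-\alpha)^2}.\tag{3.1}$$
*If $p(t)=\alpha$ for $t'<t\le1$, the supremum of the first member over all designs with $r$ stages is equal to the second member.*

PROOF. Order the trials by stages, and from left to right within a stage. Call the first $N$ trials in $(t',t_0]$ *special*.

Take independent uniform variables arranged in rows $0,1,\dots,r$. Generate the outcome of a trial at $t>t'$ as the indicator of $U\le p(t)$. The special trials take their $U$'s in turn from row 0, and the other trials of stage $s$ take theirs in turn from row $s$. Given the earlier stages, the variables used by a stage are independent and uniform, so the experiment has the correct distribution. Each outcome is at most the indicator of $U\le\alpha$. Define $B_N$ from these indicators in row 0, and $M_s$ from those in row $s$.

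If $\nu\ge N$ and $\bar p(t_0)>\theta$, then by Lemma 2.1 we have $H_\theta(t',x)>0$ for some $x\ge t_0$. The special trials contribute at most $B_N-N\theta$ to this sum. The other trials of stage $s$ in $(t',x]$ use an initial segment of row $s$, and contribute at most $M_s$. This proves the first inequality.

Put $\zeta=\theta-\alpha$. Lemma 3.1 gives $Ee^{4\zeta M}\le2$, and Hoeffding's inequality gives $Ee^{4\zeta(B_N-N\theta)}\le e^{-2N\zeta^2}$. The second inequality follows from Markov's.

For the last statement, make $N$ trials at $t_0$ in the first stage, and put $I_1=(t_0,1)$. In stage $s$ make trials at $m$ distinct points of $I_s$. Find an initial segment of these trials, possibly empty, which maximizes $\sum(y-\theta)$, and call the maximum $M_s^{(m)}$. The $m$ points cut $I_s$ into $m+1$ open intervals. Let $I_{s+1}$ be the one which immediately follows the maximizing segment.

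For $x\in I_{r+1}$, the trials in $(t_0,x]$ are exactly those of the $r$ maximizing segments. Since $t_0$ is the first observation point, (2.1) shows that $\bar p(t_0)>\theta$ whenever
$$B_N+M_1^{(m)}+\cdots+M_r^{(m)}>N\theta,$$
where $B_N$ now counts the successes at $t_0$. The terms are independent, and $M_s^{(m)}$ is distributed as $\max_{k\le m}(B_k-k\theta)$. Let $m\to\infty$. ∎

COROLLARY 3.1. *Suppose that $|F(t)-F(t_0)|\le\epsilon/2$ for $t'\le t\le t''$, where $0\le t'<t_0<t''\le1$. Under any design with $r$ stages, the probability that each of $(t',t_0]$ and $[t_0,t'')$ receives at least $N$ trials, and yet $|\bar F(t_0)-F(t_0)|>\epsilon$, is at most*
$$2^{r+1}e^{-N\epsilon^2/2}.$$
*As $N\to\infty$, the supremum of this probability over such $F$ and such designs tends to zero for every $\epsilon>0$ if and only if $N/r\to\infty$.*

PROOF. The bound follows from (3.1) and symmetry. Conversely, suppose that $r\ge\rho N$ along a subsequence, with $\rho>0$. Take $p\equiv\alpha$ on $[0,1]$, and choose $\theta>\alpha$ so that $\theta-\alpha<\rho\alpha(1-\theta)$. Since $M\ge(1-\theta)B_1$, the second member of (3.1) tends to 1 along the subsequence, by the law of large numbers. The designs which approach it make $N$ trials at $t_0$ itself. ∎

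The size of the worst error can be read from (3.1). Let $\lambda>0$ solve $Ee^{\lambda(B_1-\theta)}=1$. Optional stopping gives $e^{-\lambda(x+1)}\le\Pr\{M>x\}\le e^{-\lambda x}$, and $\lambda\sim2(\theta-\alpha)/\{\alpha(1-\alpha)\}$ as $\theta\downarrow\alpha$. Fix $\alpha$, let $r\to\infty$ and $r/N\to0$, and put
$$\theta=\alpha+z\sqrt{\alpha(1-\alpha)\,r/(2N)}.$$
By Chebyshev's inequality, the worst probability tends to 1 if $0<z<1$ and to 0 if $z>1$.

Limited precision also restores consistency, for the familiar reason that a finite class of sets obeys a uniform law. If only $K$ fixed points are available, apply the maximal inequality to $\exp\sum\{4\zeta(y-\alpha)-2\zeta^2\}$ for each of the at most $K$ sets $(t',x]$. This bounds the first member of (3.1) by $Ke^{-2N\zeta^2}$, whatever the number of stages.

**4. The cost of a false limit.** In this section $F$ is continuous, with $0<F<1$ on $[0,1]$, and $G$ is a continuous distribution function. We take $\bar F$ to be constant on every open interval free of observation points. Some such convention is needed, since otherwise $G$ could be imitated by interpolation alone.

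With $g=1-G$ and $\operatorname{logit}u=\log\{u/(1-u)\}$, put
$$\varphi=\operatorname{logit}g-\operatorname{logit}p,\qquad D=\frac12\max_J\left|\int_J\varphi\,dG\right|.\tag{4.1}$$
Here $J$ runs over the components of $\{t\in[0,1]:F(t)\ne G(t)\}$, and $D=0$ if there are none. The function $\varphi$ is integrable with respect to $G$, so the maximum exists.

THEOREM 4.1. *Suppose that $D>0$, and let $0<\eta<D$. The following statements hold for all sufficiently small $\epsilon>0$.*

(i) *For every design with at most $\exp\{(D-\eta)/\epsilon\}$ stages, of whatever sizes, the probability that $\|\bar F-G\|\le\epsilon$ at the end of some stage is at most $\epsilon^2$.*

(ii) *If $G(0)=0$ and $G(1)=1$, there is a fully sequential design, depending on $F$, $G$, $\eta$ and $\epsilon$, with at most $\exp\{(D+\eta)/\epsilon\}$ trials, at whose end $\|\bar F-G\|\le\epsilon$ with probability at least $1-\epsilon^2$.*

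PROOF OF (i). The idea is that each jump of $\bar F$ at a false level multiplies the number of trials required by an odds ratio.

By symmetry, we may suppose that $g>p$ on a component attaining the maximum in (4.1). Choose an interval $[c,c']$ in it, and then $\zeta>0$, so that $g-p\ge3\zeta$ on $[c,c']$ and
$$\int_c^{c'}\varphi_\zeta\,dG>2D-\eta,\qquad\varphi_\zeta=\operatorname{logit}(g-\zeta)-\operatorname{logit}(p+\zeta).\tag{4.2}$$
Put $\mu=2\epsilon+\epsilon^2$. Choose $c=u_0<u_1<\cdots<u_k\le c'$ with $G(u_j)-G(u_{j-1})=\mu$ and $k$ as large as possible. Call $(u_{j-1},u_j]$ the $j$-th cell, and set
$$\alpha_j=p(u_{j-1})+\zeta,\qquad\theta_j=g(u_{j-1})-\zeta,\qquad R_j=\frac{\theta_j(1-\alpha_j)}{\alpha_j(1-\theta_j)}.$$
Then $\theta_j-\alpha_j\ge\zeta$ and $\log R_j=\varphi_\zeta(u_{j-1})$. Let $\alpha(t)=\alpha_j$ on cell $j$.

Let $w_j$ and $a_j$ be the numbers of trials and of successes so far in cell $j$, and put $L=\zeta^{-1}\log(1/\epsilon)$. By Lemma 3.1, outside an event of probability at most $2k\epsilon^8\le\epsilon^7$ we have, at all times and for all $j$,
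$$a_j-\alpha_jw_j\le L,\qquad\sum_{i<j}(a_i-\alpha_iw_i)\le L.\tag{4.3}$$

Let $Z_s\ge0$ be the largest sum of $y-\alpha(t)$ over an initial segment, from left to right, of the trials of stage $s$ in $(u_0,u_k]$. Lemma 3.1, applied conditionally on the earlier stages, gives $EZ_s\le1/(8\zeta)$. Put $r=\lfloor\exp\{(D-\eta)/\epsilon\}\rfloor$. Outside an event of probability at most $\epsilon^2/8$,
$$\sum_{s\le r}Z_s\le r/(\zeta\epsilon^2).\tag{4.4}$$
It suffices to show that (4.3), (4.4) and $\|\bar p-g\|\le\epsilon$ cannot hold together at the end of a stage. Suppose that they do.

For small $\epsilon$ we then have $\bar p\ge\theta_j$ on cell $j$. Since $\mu>2\epsilon$, the function $\bar p$ is not constant on the interior of that cell. The cell therefore contains an observation point, immediately before or after which there is a division having only whole pools on its left. Let $\mathcal T_j$ be the set of trials to the right of $u_0$ and to the left of this division. It consists of all trials in the cells $i<j$ and an initial part of those in cell $j$. By (2.2),
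$$\sum_{\mathcal T_j}(y-\bar p)\ge0.\tag{4.5}$$

Put $V_j=\sum_{i\le j}(\theta_i-\alpha_i)w_i$. From (4.5) and (4.3),
$$0\le\sum_{i<j}(a_i-\theta_iw_i)+(1-\theta_j)a_j\le2L-V_{j-1}+\alpha_j(1-\theta_j)w_j.$$
Since $\theta_j-\alpha_j=(R_j-1)\alpha_j(1-\theta_j)$, this yields $V_j-V_{j-1}\ge(R_j-1)(V_{j-1}-2L)$, that is,
$$V_j-2L\ge R_j(V_{j-1}-2L).\tag{4.6}$$

Every cell contains a trial, so $V_j\ge\zeta j$. Hence $V_{j_0}-2L\ge1$ for an index $j_0=O(\log(1/\epsilon))$. The function $\varphi_\zeta$ is a difference of bounded monotone functions on $[c,c']$, so its Riemann sums with respect to $G$ converge. By (4.6) and (4.2), for small $\epsilon$,
$$\log V_{k-1}\ge\sum_{j_0<j<k}\log R_j=\frac1\mu\left\{\int_c^{c'}\varphi_\zeta\,dG+o(1)\right\}\ge\frac{D-\eta/2}{\epsilon}.$$
On the other hand, by (4.5) and (4.4),
$$V_{k-1}\le\sum_{\mathcal T_k}\{\bar p-\alpha(t)\}\le\sum_{\mathcal T_k}\{y-\alpha(t)\}\le\sum_{s\le r}Z_s\le\frac{e^{(D-\eta)/\epsilon}}{\zeta\epsilon^2}.$$
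These two bounds are incompatible when $\epsilon$ is small, and how small does not depend on the design. ∎

PROOF OF (ii). Put $\Phi(t)=\int_0^t\varphi\,dG$. Choose finitely many components such that the integral of $|\varphi|\,dG$ over all the others is less than $\eta$. Call their end points, other than 0 and 1, *walls*. At a wall, $g=p$. The walls cut $[0,1]$ into segments, on each of which the oscillation of $\Phi$ is at most $2D+\eta$.

In each segment $[z,z']$ on which $G$ is not constant, choose $z=x_0<\cdots<x_k=z'$ so that the increments of $G$ have a common value $\mu$. Take $k$ to be the least integer for which $\mu\le2\epsilon-\epsilon^{5/4}$. Thus $\mu\sim2\epsilon$.

Open stations $0,\dots,k$ with disjoint brackets inside $(z,z')$. Place bracket $j$ so near $x_j$ that on it $p$ and $g$ differ from their values at $x_j$ by at most $\epsilon^2$. Put $g_j=\{g(x_{j-1})+g(x_j)\}/2$, and define positive numbers $w_j$ by
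$$\frac{w_j\,p(x_j)}{w_{j-1}\{1-p(x_{j-1})\}}=\frac{g_j}{1-g_j},\qquad\min_jw_j=\epsilon^{-4}.\tag{4.7}$$
Take logarithms in (4.7) and sum. The logit function is monotone and integrable on $(0,1)$, and $\log p$ and $\log(1-p)$ are monotone and bounded. Comparing sums with integrals, we obtain, uniformly in $j$,
$$\mu\log(w_j/w_0)=\Phi(x_j)-\Phi(x_0)+o(1).$$
Consequently the largest $w_j$ in any segment, say $W$, satisfies
$$W\le\epsilon^{-4}\exp\{(D+\eta/2+o(1))/\epsilon\}.$$

Make $\lceil w_j\rceil$ trials at each station, and $\lceil W/\epsilon^2\rceil$ trials exactly at each wall. For small $\epsilon$ the total is at most $\exp\{(D+\eta)/\epsilon\}$. By Hoeffding's inequality for martingale differences, the proportion of successes at a given station or wall is within $2\epsilon^{3/2}$ of the corresponding value of $p$, except with probability at most $2e^{-2/\epsilon}$. There are $O(1/\epsilon)$ stations and walls, so all these bounds hold with probability at least $1-\epsilon^2$. Suppose that they do.

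Divide the trials into consecutive groups, and give each group a target.

* Each block in (2.3) is a group, with target $g_j$.
* The trials at a wall $z$ form a group with target $g(z)$, together with the failures at the last station of the preceding segment and the successes at the first station of the following segment, where those stations exist.
* The successes at the very first station form a group with target 1, and the failures at the very last station form a group with target 0.

The targets are non-increasing. By (4.7) and the size of the walls, the ratio in every group is within $O(\epsilon^{3/2})$ of its target.

Within a group, the ratios at successive observation points are non-decreasing. The pooling may therefore begin by merging each group. Applying (2.1) to the merged groups shows that on each of them $\bar p$ is within $O(\epsilon^{3/2})$ of the target. On the span of a group, and on the gaps adjoining it, $g$ is within $\mu/2+\epsilon^2$ of the target. Since $\bar p$ is monotone and lies in $[0,1]$,
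$$\|\bar p-g\|\le\mu/2+O(\epsilon^{3/2})\le\epsilon$$
for small $\epsilon$. ∎

COROLLARY 4.1. *For $F$, $G$ and $\bar F$ as in this section, and every fully sequential design, with probability 1*
$$\liminf_{n\to\infty}\ (\log n)\,\|\bar F_n-G\|\ge D.$$
*In particular, if $\|\bar F_n-G\|=o(1/\log n)$ with positive probability, then $F=G$ almost everywhere with respect to $G$ on $[0,1]$.*

PROOF. We may suppose that $D>0$. Apply part (i) with $\epsilon=1/m$, and use the Borel–Cantelli lemma. With probability 1, for all large $m$ we have $\|\bar F_n-G\|>1/m$ whenever $n\le e^{(D-\eta)m}$. Take $m=\lceil(\log n)/(D-\eta)\rceil$, and let $\eta\to0$. The last statement follows because $D=0$ only if $F=G$ almost everywhere with respect to $G$. ∎

Thus the order $1/\log n$ in Theorem 2.1(ii) cannot be improved when $F$ is continuous. We have not determined the least possible constant in that upper limit, which concerns a single design at all sample sizes.

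As an example, let $F\equiv\frac12$ on $[0,1]$, so that the outcomes are tosses of a fair coin and do not depend on the observation points at all. For every continuous $G$ with $G(0)=0$ and $G(1)=1$,
$$2D=\int_0^{1/2}\log\frac{1-u}{u}\,du=\log2.$$
Hence $2^{(1+o(1))/(2\epsilon)}$ tosses are necessary and sufficient to produce, with high probability, an empirical distribution function within $\epsilon$ of $G$. In the design which does this, the number of trials at each station is fixed beforehand, and the brackets may be as short as one pleases.

## REFERENCES

[1] N. ALON, O. BEN-ELIEZER, Y. DAGAN, S. MORAN, M. NAOR AND E. YOGEV, "Adversarial laws of large numbers and optimal regret in online classification," *Proc. 53rd ACM Symposium on Theory of Computing* (2021), pp. 447–455.

[2] M. AYER, H. D. BRUNK, G. M. EWING, W. T. REID AND E. SILVERMAN, "An empirical distribution function for sampling with incomplete information," *Ann. Math. Statist.*, Vol. 26 (1955), pp. 641–647.

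[3] R. E. BARLOW, D. J. BARTHOLOMEW, J. M. BREMNER AND H. D. BRUNK, *Statistical Inference under Order Restrictions*, John Wiley and Sons, London, 1972.

[4] O. BEN-ELIEZER AND E. YOGEV, "The adversarial robustness of sampling," *Proc. 39th ACM Symposium on Principles of Database Systems* (2020), pp. 49–62.

[5] D. CHRISTENSEN AND G. P. NOVIK, "Stop using limiting stimuli as a measure of sensitivities of energetic materials," arXiv:2601.12552, 2026.

[6] W. J. DIXON AND A. M. MOOD, "A method for obtaining and analyzing sensitivity data," *J. Amer. Statist. Assoc.*, Vol. 43 (1948), pp. 109–126.

[7] N. FLOURNOY AND A. P. ORON, "Bias induced by adaptive dose-finding designs," *J. Appl. Statist.*, Vol. 47 (2020), pp. 2431–2442.

[8] D. L. HANSON, G. PLEDGER AND F. T. WRIGHT, "On consistency in monotonic regression," *Ann. Statist.*, Vol. 1 (1973), pp. 401–421.

[9] W. HOEFFDING, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, Vol. 58 (1963), pp. 13–30.

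[10] T. L. LAI AND C. Z. WEI, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, Vol. 10 (1982), pp. 154–166.

[11] N. LITTLESTONE, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, Vol. 2 (1988), pp. 285–318.

[12] H. G. MUKERJEE, "A stochastic approximation by observations on a discrete lattice using isotonic regression," *Ann. Statist.*, Vol. 9 (1981), pp. 1020–1025.

[13] A. RAKHLIN, K. SRIDHARAN AND A. TEWARI, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, Vol. 161 (2015), pp. 111–153.

[14] H. ROBBINS AND S. MONRO, "A stochastic approximation method," *Ann. Math. Statist.*, Vol. 22 (1951), pp. 400–407.

[15] M. STYLIANOU AND N. FLOURNOY, "Dose finding using the biased coin up-and-down design and isotonic regression," *Biometrics*, Vol. 58 (2002), pp. 171–177.
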